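# Two-stage stochastic maximum spanning tree: a golden ratio approximation by determinantal rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the two-stage stochastic maximum weight spanning tree problem with nonnegative weights and $r$ explicitly listed scenarios. Escoffier, Gourvès, Monnot and Spanjaard approximated it within $r/(2r-1)$, and Zhou, Gu, Du and Sun recently obtained $r/(2r-2)$ for $r\ge2$. Both ratios tend to $1/2$. We give a randomized polynomial time algorithm whose expected ratio is
$$\frac{2}{1+\sqrt{5-4/r}}-\varepsilon .$$
In particular, the ratio $(\sqrt5-1)/2>0.618$ is achieved whatever the number of scenarios. Combined with the known exact algorithm for two scenarios, our algorithm improves on $r/(2r-2)$ for every $r\ge3$. These results hold for every matroid given by a rational matrix. The proof rests on a rank inequality for determinantal distributions. We also show that $(\sqrt5-1)/2$ is the best scenario-by-scenario guarantee for roundings of the natural linear relaxation in which the edges are negatively correlated.

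*Key words:* Stochastic programming, Approximation algorithms, Maximum spanning tree, Matroids, Determinantal distributions

## 1 Introduction

In a two-stage stochastic problem, one part of a solution is fixed while the future is known only through a probability distribution. The other part is chosen once the uncertainty is resolved. When both parts must fit into a single spanning tree, an edge taken early brings a sure profit, but it may close a cycle with edges that later turn out to be valuable. The difficulty is to collect a large first stage profit while leaving room for many different scenarios.

Formally, an instance of 2-Stage max ST consists of a connected graph $G=(V,E)$, weight functions $w_0,w_1,\dots,w_r:E\to\mathbb Q_{\ge0}$, and rational scenario probabilities $p_1,\dots,p_r$. A solution is a tuple $(E_0,\dots,E_r)$ such that, for each $s\ge1$, the sets $E_0$ and $E_s$ are disjoint and their union is a spanning tree. One maximizes
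$$w_0(E_0)+\sum_{s=1}^r p_s\,w_s(E_s),$$
where $w(F)$ stands for $\sum_{e\in F}w(e)$.

We work with a more general problem, which we call 2-Stage max Basis. Each element $e$ of a finite set $E$ comes with a vector $b_e\in\mathbb Q^n$. These vectors span $\mathbb Q^n$, and each $E_0\cup E_s$ has to index a basis. Spanning trees are the case where $n=|V|-1$ and $b_e$ is the signed incidence vector of the edge $e$, with the coordinate of one fixed vertex removed. Weights are nonnegative throughout the article, so asking for independent sets (forests) instead of bases gives an equivalent problem.

### 1.1 Related work

Kong and Schaefer [10] gave a $1/2$-approximation for maximum weight matching in this two-stage model. Escoffier, Gourvès, Monnot and Spanjaard [6] obtained the ratio $r/(2r-1)$ for a general class of problems containing both matching and spanning tree. They proved that 2-Stage max ST is **APX**-complete, and asked for a better ratio. Adasme, Andrade, Letournel and Lisser [1] studied a two-stage maximum weight forest problem from a polyhedral point of view.

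The closest work is that of Zhou, Gu, Du and Sun [14], who treat arbitrary matroids. They solve the case of two scenarios exactly, and show that three scenarios exclude a PTAS even for graphs, unless **P** = **NP**. They also obtain the ratio $r/(2r-2)$, together with ratios that depend on parameters of the matroid. They leave open the best constant ratio for general matroids.

Linear programming has been used for neighbouring problems. Dhamdhere, Ravi and Singh [4] round the natural relaxation of the minimization version of the spanning tree problem, for which a logarithmic loss is unavoidable. Pollner, Saberi and Wikum [12] study a two-stage bipartite matching problem with vertex arrivals. They scale down the fractional first stage solution, round it dependently, and complete it optimally. Our algorithm follows the same outline.

Several of our tools come from elsewhere.

- Random spanning trees with prescribed marginals were used for rounding by Asadpour, Goemans, Mądry, Oveis Gharan and Saberi [3]. For vectors, the corresponding scaling appears in the work of Forster [8].
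- Aminian, Niazadeh and Nuti [2] draw a basis from a negatively dependent distribution, for instance a determinantal one, and then thin it. Their purpose is to build online contention resolution schemes. We use the same kind of random set.
- The sum of squares over parallel classes in Lemma 2 is the one behind the concavity theorem of Dughmi, Roughgarden and Yan [5]. That lemma is related to submodular dominance (see Qiu and Singla [13]), which compares a negatively dependent set with a fully independent one. We make only one element independent at a time.
- In Proposition 4 we enlarge a subspace until no outside element is likely to be spanned. This is in the spirit of the chain construction of Feldman, Svensson and Zenklusen [7].

### 1.2 Contribution and organization of the article

Our main result, Theorem 6, is a randomized approximation algorithm for 2-Stage max Basis, and hence for 2-Stage max ST. Its expected ratio is $\alpha_r-\varepsilon$, where
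$$\alpha_r=\frac{2}{1+\sqrt{5-4/r}}>\frac{\sqrt5-1}{2}.$$
The ratio $r/(2r-1)$ of [6] solves $\alpha=1-(1-\frac1r)\alpha$, whereas $\alpha_r$ solves $\alpha=1-(1-\frac1r)\alpha^2$. The square expresses the main point of the analysis: one can collect a fraction $\lambda$ of the first stage profit while losing at most a fraction $\lambda^2$ of the second stage profit.

Theorem 7 improves the ratio further for $3\le r\le7$. Table 1 compares the guarantees. Our proofs need a representation of the matroid over the rationals. They do not cover matchings or arbitrary matroids.

| $r$ | 3 | 4 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Escoffier et al. [6] | 0.600 | 0.571 | 0.555 | 0.526 | 0.500 |
| Zhou et al. [14] | 0.750 | 0.666 | 0.625 | 0.555 | 0.500 |
| Theorems 6 and 7 | 0.760 | 0.693 | 0.666 | 0.635 | 0.618 |

Table 1. Ratios for 2-Stage max ST as a function of $r$, rounded down.

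Section 2 contains preliminary remarks and the linear relaxation. Section 3 establishes the properties of determinantal distributions that we need. The algorithms are given in Section 4, and the limits of the method in Section 5. Section 6 lists open questions.

## 2 Preliminary remarks

Let $m=|E|$. After deleting zero vectors and rescaling the others, we may assume that every $b_e$ is a nonzero integer vector. For $F\subseteq E$, we write $\mathrm{rk}(F)$ for the rank of $(b_e)_{e\in F}$.

Given an independent set $S$, let $Q_s(S)$ be the maximum of $w_s(B\setminus S)$ over all bases $B\supseteq S$. The greedy algorithm computes it. A solution is therefore described by its first stage set $S$, and its value is
$$val(S)=w_0(S)+\sum_{s=1}^r p_sQ_s(S).$$
We fix an optimal solution and write its value as $opt=opt_1+opt_2$, where $opt_1$ and $opt_2$ are the contributions of the two stages. For $0\le s\le r$, let $W_s=\max_e w_s(e)$.

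*Claim 1. Let $F_{s,t}=\{e: w_s(e)>t\}$. For every independent set $S$,*
$$Q_s(S)=\int_0^{W_s}\big(\mathrm{rk}(S\cup F_{s,t})-|S|\big)\,dt .$$

Indeed, for every $t$ the greedy algorithm adds to $S$ exactly $\mathrm{rk}(S\cup F_{s,t})-|S|$ elements of weight larger than $t$.

*Claim 2. We have $W_0\le opt$ and $\sum_{s=1}^rp_sW_s\le opt$.*

Every element belongs to a basis. It thus suffices to consider a solution that acts only in the first stage, and one that acts only in the second.

Let $\mathcal B$ be the convex hull of the incidence vectors of the bases. Every $z\in\mathcal B$ satisfies $z(E)=n$, and $z(F)\le\mathrm{rk}(F)$ for all $F\subseteq E$. A *fractional solution* is a tuple $(x,y^1,\dots,y^r)$ of vectors of $\mathbb R^E$ such that
$$x\ge0,\qquad y^s\ge0,\qquad x+y^s\in\mathcal B\qquad(s=1,\dots,r).\tag{1}$$

*Claim 3. The incidence vectors of every solution satisfy (1), and any rational linear function can be maximized over (1) in polynomial time.*

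The first assertion is immediate. The second follows from the ellipsoid method, because the separation problem for $\mathcal B$ is polynomial [9].

## 3 Determinantal distributions

A finite family $(v_e)_{e\in E}$ of vectors of $\mathbb R^n$ is *isotropic* if $\sum_e v_ev_e^{\top}=I$. Its *determinantal basis* is the random $n$-element set $T$ such that
$$\Pr[T=B]=\det(v_e:e\in B)^2 .$$
These probabilities sum to one by the Cauchy–Binet formula. We use two known facts, both of which can be found in Lyons [11].

**(D1)** $\Pr[e\in T]=\|v_e\|^2$, and $\Pr[e,f\in T]=\|v_e\|^2\|v_f\|^2-\langle v_e,v_f\rangle^2$ for $e\ne f$.

For the second fact, fix an orthonormal basis of $\mathbb R^n$. Keeping only the first $k$ coordinates of each $v_e$ gives an isotropic family in $\mathbb R^k$. Let $T_k$ be its determinantal basis, so that $T_0=\emptyset$ and $T_n=T$.

**(D2)** If $\mathcal A$ is a family of subsets of $E$ closed under taking supersets, then $\Pr[T_k\in\mathcal A]\le\Pr[T_n\in\mathcal A]$ for all $k\le n$.

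This is the stochastic domination between the determinantal measures of two nested subspaces of $\mathbb R^E$ [11, Section 6].

### 3.1 Prescribing the marginals

For positive numbers $c=(c_e)_{e\in E}$, set $L=\sum_e c_eb_eb_e^\top$ and $v_e=\sqrt{c_e}\,L^{-1/2}b_e$. The family $(v_e)$ is isotropic and has the same independent sets as $(b_e)$. Its determinantal basis, denoted by $T(c)$, equals $B$ with probability
$$\frac{\det(b_e:e\in B)^2\prod_{e\in B}c_e}{\det L}.$$
Its marginals are $q_e=c_e\,b_e^\top L^{-1}b_e$. For a graph, $T(c)$ is a random spanning tree whose probability is proportional to the product of its numbers $c_e$.

When $c$ is rational, $T(c)$ can be sampled in polynomial time with rational arithmetic. One includes an element $e$ with probability $q_e$, contracts or deletes it accordingly, and continues with the conditional distribution, which has the same form. As usual, we allow coins with rational bias. Simulating them with fair bits causes only an exponentially small error.

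The next lemma is standard (compare [3,8]). We include a short proof.

**Lemma 1** *Given a rational $z\in\mathcal B$ and $\delta\in(0,1)$, one can compute positive rationals $c_e$ such that $\sum_e|q_e-z_e|\le\delta$, in time polynomial in the input size and $1/\delta$.*

PROOF. Let $\eta=1/\lceil 2m/\delta\rceil$. Start with $c_e=1$ for all $e$. As long as some element $e$ satisfies $q_e<z_e-\eta$, multiply $c_e$ by $1+\eta$.

To bound the number of steps, consider $\Phi=\ln\det L-\sum_ez_e\ln c_e$. Since $z$ is a convex combination of bases, some basis $B$ satisfies $\sum_{e\in B}\ln c_e\ge\sum_ez_e\ln c_e$. The determinant of $B$ is a nonzero integer, so $\det L\ge\prod_{e\in B}c_e$. Hence $\Phi\ge0$ at all times. The initial value of $\Phi$ is polynomial in the input size.

A step multiplies $\det L$ by $1+\eta q_e$. It therefore changes $\Phi$ by
$$\ln(1+\eta q_e)-z_e\ln(1+\eta)\le \eta q_e-z_e\Big(\eta-\frac{\eta^2}2\Big)\le-\frac{\eta^2}{2}.$$
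So the number of steps and the sizes of the numbers $c_e$ are polynomial. At the end, since $q(E)=z(E)=n$, we have
$$\sum_e|q_e-z_e|=2\sum_e\max(z_e-q_e,0)\le2m\eta\le\delta .\qquad\square$$

### 3.2 A rank inequality

Going from $T_k$ to $T_{k+1}$ increases the size by one. We show that, for the expected rank in any matroid, this is at least as good as adding an independently drawn element.

**Lemma 2** *Let $(v_e)_{e\in E}$ be isotropic in $\mathbb R^n$, let $0\le k<n$, and let $u_e$ be coordinate $k+1$ of $v_e$. For the rank function $\rho$ of any matroid on $E$,*
$$\mathbb E\,\rho(T_{k+1})\ \ge\ \sum_{e\in E}u_e^2\;\mathbb E\,\rho(T_k\cup\{e\}).$$

PROOF. For $k=0$ the two sides are equal, so assume $k\ge1$. Let $h_e\in\mathbb R^k$ consist of the first $k$ coordinates of $v_e$, and put $D(e_1,\dots,e_k)=\det(h_{e_1},\dots,h_{e_k})$. Isotropy gives
$$\sum_e u_eh_e=0.\tag{2}$$

For a tuple $(e_0,\dots,e_k)\in E^{k+1}$, with repetitions allowed, define
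$$\tau_i=(-1)^i\,u_{e_i}\,D(e_0,\dots,e_{i-1},e_{i+1},\dots,e_k)\qquad(0\le i\le k).$$
By Laplace expansion, $\sum_i\tau_i$ is, up to sign, the determinant of the vectors $(h_{e_i},u_{e_i})$. It vanishes when the tuple has a repetition. Hence
$$\mathbb E\,\rho(T_{k+1})=\frac1{(k+1)!}\sum_{(e_0,\dots,e_k)}\Big(\sum_{i=0}^k\tau_i\Big)^2\rho(\{e_0,\dots,e_k\}).$$

Exchanging two consecutive entries of the tuple exchanges the two corresponding terms $\tau_i$ and changes the sign of all the terms. Consequently, the sum of $\tau_i\tau_j\,\rho(\{e_0,\dots,e_k\})$ over all tuples depends only on whether $i=j$. There are $k+1$ pairs with $i=j$ and $(k+1)k$ ordered pairs with $i\neq j$. We get
$$\mathbb E\,\rho(T_{k+1})=\frac1{k!}\sum\tau_0^2\,\rho(\{e_0,\dots,e_k\})+\frac1{(k-1)!}\sum\tau_0\tau_1\,\rho(\{e_0,\dots,e_k\}),\tag{3}$$
where both sums range over all tuples. The first term is exactly $\sum_eu_e^2\,\mathbb E\rho(T_k\cup\{e\})$. It remains to show that the second term is nonnegative.

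Fix $e_2,\dots,e_k$. Let $J=\{e_2,\dots,e_k\}$ and $g(e)=u_eD(e,e_2,\dots,e_k)$. Then $\tau_0\tau_1=-g(e_0)g(e_1)$. Moreover $\sum_eg(e)=0$, by (2) and the linearity of the determinant in its first column.

Partition the elements outside the closure of $J$ into classes, putting $e$ and $f$ together when $J\cup\{e\}$ and $J\cup\{f\}$ have the same closure. For all $e,f\in E$, equal or not,
$$\rho(J\cup\{e,f\})=\rho(J\cup\{e\})+\rho(J\cup\{f\})-\rho(J)-\mathbf 1[e\text{ and }f\text{ lie in a common class}].$$
Multiply this identity by $-g(e)g(f)$ and sum over $e$ and $f$. The first three terms contribute zero because $\sum_eg(e)=0$. Thus
$$-\sum_{e,f}g(e)g(f)\,\rho(J\cup\{e,f\})=\sum_{\text{classes }C}\Big(\sum_{e\in C}g(e)\Big)^2\ge0 .$$
Summing over $e_2,\dots,e_k$ shows that the second term of (3) is nonnegative. □

### 3.3 The span of a thinned basis

In this subsection $(v_e)_{e\in E}$ is isotropic in $\mathbb R^n$ and $T$ is its determinantal basis. The set $S$ is obtained by keeping each $e\in T$ independently with a given probability $\theta_e$. We write $\langle S\rangle$ for the span of $\{v_e:e\in S\}$.

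For a subspace $A$ of $\mathbb R^n$, let $P_A$ be the orthogonal projection onto $A$, and define
$$\ell(A)=\mathbb E\dim(A\cap\langle S\rangle).$$
This is the expected number of dimensions of $A$ that the first stage set $S$ takes away from the second stage.

**Lemma 3** *For every subspace $A$,*
$$\ell(A)\le\sum_{e\in E}\theta_e\,\|P_Av_e\|^2\,\Pr\big[v_e\in A+\langle S\rangle\big].$$

PROOF. Let $d=\dim A$, $a_e=\|P_Av_e\|^2$ and $\pi_e=\Pr[v_e\in A+\langle S\rangle]$.

Replace each element $e$ by two copies $e^+$ and $e^-$, with vectors $\sqrt{\theta_e}\,v_e$ and $\sqrt{1-\theta_e}\,v_e$. The new family is isotropic. Its determinantal basis is distributed as $T$ with each $e\in T$ independently replaced by $e^+$ with probability $\theta_e$, and by $e^-$ otherwise.

Choose an orthonormal basis of $\mathbb R^n$ whose first $n-d$ vectors span $A^\perp$. Define $T_0,\dots,T_n$ for the new family and this basis. We may identify $S$ with $\{e:e^+\in T_n\}$.

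Let $\rho$ be the rank function of the matroid on the copies in which $e^+$ is represented by $P_{A^\perp}v_e$ and $e^-$ by the zero vector. Since $S$ is independent,
$$\mathbb E\,\rho(T_n)=\mathbb E|S|-\ell(A).\tag{4}$$
The vectors of $T_{n-d}$ have linearly independent projections onto $A^\perp$. So $\rho(T_{n-d})$ is the number of copies $e^+$ in $T_{n-d}$, and (D1) gives
$$\mathbb E\,\rho(T_{n-d})=\sum_e\theta_e\big(\|v_e\|^2-a_e\big)=\mathbb E|S|-\sum_e\theta_ea_e.\tag{5}$$

Now let $n-d\le k<n$, and write $v_{e,k+1}$ for coordinate $k+1$ of $v_e$. The coefficients $u_e^2$ in Lemma 2 sum to one, so that lemma yields
$$\mathbb E\,\rho(T_{k+1})-\mathbb E\,\rho(T_k)\ \ge\ \sum_e\theta_e\,v_{e,k+1}^2\,\Pr\big[e^+\text{ is not in the }\rho\text{-closure of }T_k\big].$$
The sets whose closure contains $e^+$ form a family closed under taking supersets. By (D2), the last probability is at least the corresponding one for $T_n$, which is $1-\pi_e$. Summing over $k$, we obtain
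$$\mathbb E\,\rho(T_n)-\mathbb E\,\rho(T_{n-d})\ge\sum_e\theta_ea_e(1-\pi_e).$$
Together with (4) and (5), this proves the lemma. □

Lemma 3 is weak when many vectors outside $A$ are likely to lie in $A+\langle S\rangle$. We deal with such vectors by passing to a larger subspace.

**Proposition 4** *Let $\lambda\in[0,1]$, and suppose that $\theta_e=\lambda t_e$ with $t_e\in[0,1]$ for all $e$. Put $\tilde x_e=t_e\|v_e\|^2$. Every subspace $U$ is contained in a subspace $A$ such that*
$$\ell(U)\le\lambda\dim U-\lambda(1-\lambda)\Big(\dim A-\sum_{e:\,v_e\in A}\tilde x_e\Big).$$

PROOF. Consider the finitely many subspaces spanned by $U$ and some of the vectors $v_e$. Among them, choose $A$ maximizing $\ell(A)-\lambda\dim A$. Let $d=\dim A$ and $X=\sum_{e:v_e\in A}\tilde x_e$.

Suppose that $v_e\notin A$. Adding $v_e$ to $A$ raises $\dim(A\cap\langle S\rangle)$ by one if $v_e\in A+\langle S\rangle$, and leaves it unchanged otherwise. The choice of $A$ therefore implies
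$$\Pr\big[v_e\in A+\langle S\rangle\big]=\ell(A+\mathbb Rv_e)-\ell(A)\le\lambda .\tag{6}$$

By isotropy, $\sum_e\|P_Av_e\|^2=d$. The vectors lying in $A$ contribute at least $X$ to this sum, so the others contribute at most $d-X$.

We now apply Lemma 3. The vectors lying in $A$ contribute exactly $\lambda X$ to its right-hand side. For the others we use (6) and $\theta_e\le\lambda$. This gives
$$\ell(A)\le\lambda X+\lambda^2(d-X).$$
Since $U$ was one of the candidates for $A$, we conclude that
$$\ell(U)-\lambda\dim U\le\ell(A)-\lambda d\le-\lambda(1-\lambda)(d-X).\qquad\square$$

The subspace $A$ appears only in the analysis. The algorithm never computes it.

## 4 Approximation algorithms

### 4.1 An arbitrary number of scenarios

For $\lambda\in[0,1]$, let
$$\mu(\lambda)=1-\Big(1-\frac1r\Big)\lambda^2 .$$
The following algorithm, `2StageDet`$(\lambda,\delta)$, takes rational parameters $\lambda\in[0,1]$ and $\delta\in(0,1)$.

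(1) Compute a fractional solution $(x,y^1,\dots,y^r)$ that maximizes $\lambda\,w_0\cdot x+\mu(\lambda)\sum_sp_s\,w_s\cdot y^s$.

(2) Pick a scenario $j\in\{1,\dots,r\}$ uniformly at random, and let $z=x+y^j$.

(3) Apply Lemma 1 to $z$ and $\delta$, and draw the basis $T=T(c)$.

(4) Put each $e\in T$ into $S$ independently with probability $\lambda x_e/z_e$, where $0/0=0$.

(5) Select $S$ in the first stage, and complete it greedily in each scenario.

The running time is polynomial in the input size, the sizes of the parameters, and $1/\delta$. Steps (3) and (4) have the following guarantee, which holds for any rational fractional solution.

**Proposition 5** *For each fixed choice of $j$, the set $S$ satisfies:*

*(i) $\mathbb E\,w_0(S)\ge\lambda\,w_0\cdot x-\delta W_0$;*

*(ii) $\mathbb E\,Q_s(S)\ge(1-\lambda^2)\,w_s\cdot y^s-\delta W_s$ for every scenario $s$;*

*(iii) $\mathbb E\,Q_j(S)\ge w_j\cdot y^j-\delta W_j$.*

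PROOF. Let $(v_e)$ be the isotropic family associated with $c$ in Section 3.1, so that $q_e=\|v_e\|^2$. Put $t_e=x_e/z_e\in[0,1]$ and $\tilde x_e=t_eq_e$. Since $x_e=t_ez_e$, Lemma 1 gives
$$\sum_e|\tilde x_e-x_e|\le\delta.\tag{7}$$
Each element $e$ belongs to $S$ with probability $\lambda\tilde x_e$. This proves (i).

For (ii), let $F\subseteq E$. Apply Proposition 4 to the span $U$ of $\{v_e:e\in F\}$. Let $A$ be the resulting subspace and $E_A=\{e:v_e\in A\}$. We have $F\subseteq E_A$ and $x+y^s\in\mathcal B$, so
$$x(E_A)+y^s(F)\le\mathrm{rk}(E_A)\le\dim A .$$
By (7), it follows that $\dim A-\tilde x(E_A)\ge y^s(F)-\delta$. Therefore
$$\begin{aligned}
\mathbb E\big[\mathrm{rk}(S\cup F)-|S|\big]&=\dim U-\ell(U)\\
&\ge(1-\lambda)\,\mathrm{rk}(F)+\lambda(1-\lambda)\big(y^s(F)-\delta\big)\\
&\ge(1-\lambda^2)\,y^s(F)-\delta ,
\end{aligned}$$
where the last step uses $\mathrm{rk}(F)\ge y^s(F)$. Take $F=F_{s,t}$ and integrate over $t\in[0,W_s]$. Since $\int_0^{W_s}y^s(F_{s,t})\,dt=w_s\cdot y^s$, Claim 1 gives (ii).

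For (iii), observe that $T$ is a basis containing $S$. Hence
$$\mathbb E\,Q_j(S)\ge\sum_e q_e(1-\lambda t_e)\,w_j(e)\ge\sum_e z_e(1-\lambda t_e)\,w_j(e)-\delta W_j .$$
Finally, $z_e(1-\lambda t_e)=z_e-\lambda x_e\ge y^j_e$. □

**Theorem 6** *Consider 2-Stage max Basis with nonnegative weights and $r$ explicitly listed scenarios, and in particular 2-Stage max ST. For every $\varepsilon\in(0,1)$, a randomized algorithm returns a solution of expected value at least $(\alpha_r-\varepsilon)\,opt$, where*
$$\alpha_r=\frac2{1+\sqrt{5-4/r}} .$$
*Its running time is polynomial in the input size and $1/\varepsilon$. In particular, the expected ratio $(\sqrt5-1)/2$ is achieved in polynomial time when $r$ is part of the input.*

PROOF. A given scenario is picked in Step (2) with probability $1/r$, and
$$\frac1r+\Big(1-\frac1r\Big)(1-\lambda^2)=\mu(\lambda).$$
Proposition 5 and Claim 2 thus give
$$\mathbb E\,val(S)\ge\lambda\,w_0\cdot x+\mu(\lambda)\sum_sp_s\,w_s\cdot y^s-2\delta\,opt.\tag{8}$$
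By Claim 3 and Step (1), the right-hand side is at least $\lambda\,opt_1+\mu(\lambda)\,opt_2-2\delta\,opt$.

For an irrational $\lambda$, we run the algorithm with a nonnegative rational number in $[\lambda-\delta,\lambda]$. Since $\mu$ is nonincreasing, this costs at most $\delta\,opt$. In all cases,
$$\mathbb E\,val(S)\ge\lambda\,opt_1+\mu(\lambda)\,opt_2-3\delta\,opt.\tag{9}$$
The number $\alpha_r$ is the positive solution of $\lambda=\mu(\lambda)$. Taking $\lambda=\alpha_r$ and $\delta=1/\lceil3/\varepsilon\rceil$ proves the first assertion.

Let $\varphi=(\sqrt5-1)/2$, so that $\alpha_r>\varphi$. Subtracting $\varphi+\varphi^2=1$ from $\alpha_r+\alpha_r^2=1+\alpha_r^2/r$, we find
$$\alpha_r-\varphi=\frac{\alpha_r^2}{r(1+\alpha_r+\varphi)}\ge\frac{\varphi^2}{r(1+2\varphi)}>\frac1{6r}.$$
The choice $\varepsilon=1/(6r)$ proves the last assertion. □

The guarantee can also be obtained with high probability. The variable $opt-val(S)$ is nonnegative. By Markov's inequality, one run has value at least $(\alpha_r-2\varepsilon)\,opt$ with probability at least $\varepsilon/2$. Since $val(S)$ is computable, one can keep the best of $\lceil 2k/\varepsilon\rceil$ independent runs. This fails with probability at most $e^{-k}$.

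### 4.2 Few scenarios

For small $r$ we combine `2StageDet` with a result of Zhou, Gu, Du and Sun [14, Theorem 10(b)]: when there are two scenarios, an independent set maximizing $val$ can be found in polynomial time, in any matroid. The idea of optimizing for two scenarios and ignoring the others is also theirs.

**Theorem 7** *Under the assumptions of Theorem 6, let $3\le r\le7$. For every $\varepsilon\in(0,1)$, the expected ratio $\beta_r-\varepsilon$ is achieved in time polynomial in the input size and $1/\varepsilon$, where*
$$\beta_r=\frac{2r-2\sqrt{r-1}}{3r-2-2\sqrt{r-1}} .$$

PROOF. For each pair $\{s,s'\}$ of scenarios, compute an independent set $S$ maximizing $w_0(S)+p_sQ_s(S)+p_{s'}Q_{s'}(S)$. This is an instance with two equally likely scenarios, of weights $2p_sw_s$ and $2p_{s'}w_{s'}$. Let $S'$ be the best of these sets for $val$. Each scenario lies in a fraction $2/r$ of the pairs, so averaging gives
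$$val(S')\ge opt_1+\frac2r\,opt_2.\tag{10}$$

Let $\gamma=1-1/r$ and $\lambda=1-1/\sqrt{r-1}$, so that $\gamma(1-\lambda)^2=1/r$. Compute a set $S$ satisfying (9) for this $\lambda$ and $\delta=1/\lceil3/\varepsilon\rceil$. Return the better of $S$ and $S'$.

The coefficient pairs in (9) and (10) are $(\lambda,\mu(\lambda))$ and $(1,2/r)$. Both lie on the line
$$\{(a,b):\ 2\gamma\lambda\,a+b=1+\gamma\lambda^2\}.$$
The first pair satisfies $a<b$, because $\lambda\le1-1/\sqrt6<\alpha_r$. The second satisfies $a>b$. Some convex combination of them therefore has both coordinates equal to
$$\frac{1+\gamma\lambda^2}{1+2\gamma\lambda}=\beta_r .$$
The same combination of (9) and (10) proves the theorem. □

We have $\beta_3>3/4$, $\beta_4>2/3$ and $\beta_5=2/3>5/8$. For $r\ge6$, we have $r/(2r-2)\le3/5<\alpha_r$. Theorems 6 and 7 together thus improve on $r/(2r-2)$ for every $r\ge3$.

## 5 Limits of the method

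Call a random edge set *negatively correlated* if the indicators of any two distinct edges have nonpositive covariance. By (D1), the set $S$ of Proposition 5 has this property for each fixed $j$. We show that no rounding of this kind can improve the factor $1-\lambda^2$ in part (ii).

**Proposition 8** *Let $\lambda\in[0,1]$ and $\varepsilon>0$. There are a graph and a fractional solution, in which each $y^s$ is the incidence vector of a single edge $f_s$, with the following property. Let $S$ be any negatively correlated random forest such that $\Pr[e\in S]\ge\lambda x_e$ for all $e$. Then, for some $s$, the ends of $f_s$ lie in different components of $S$ with probability at most $1-\lambda^2+\varepsilon$.*

PROOF. The vertices are a root $o$, vertices $a_1,\dots,a_d$, and vertices $u_1,\dots,u_r$. The edges are:

- the edges $[a_i,o]$, with $x$-value $1-1/d$;
- the edges $[u_s,a_i]$, with $x$-value $1/d$;
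- the edges $f_s=[u_s,o]$, with $x$-value $0$.

The vector $x+y^s$ is the average of $d$ spanning trees. The $i$-th tree consists of $f_s$, all the edges $[u_{s'},a_i]$, and the edges $[a_{i'},o]$ with $i'\ne i$. So (1) holds.

Let $Y_i$ be the indicator of $[a_i,o]\in S$, and let $X_i$ be the fraction of indices $s$ such that $[u_s,a_i]\in S$. Negative correlation gives $\mathrm{Var}(X_i)\le1/r$. By the Cauchy–Schwarz inequality,
$$\mathbb E[X_iY_i]\ge\mathbb E[X_i]\,\mathbb E[Y_i]-\frac1{\sqrt r}\ge\frac{\lambda^2}{d}\Big(1-\frac1d\Big)-\frac1{\sqrt r}.$$
A forest contains at most one path from $u_s$ to $o$. Hence the fraction of the vertices $u_s$ that are connected to $o$ is at least $\sum_iX_iY_i$. Its expectation is at least $\lambda^2(1-1/d)-d/\sqrt r$. It remains to take $r=d^4$ with $d\ge2/\varepsilon$. □

The maximum of $\min(\lambda,1-\lambda^2)$ is $(\sqrt5-1)/2$. This is therefore the largest fraction that a negatively correlated rounding can always preserve, simultaneously for every first stage edge and every scenario.

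For arbitrary roundings, the relaxation itself sets a limit. Let $lp$ be the maximum of $w_0\cdot x+\sum_sp_s\,w_s\cdot y^s$ subject to (1).

**Proposition 9** *The infimum of $opt/lp$ over the instances of 2-Stage max ST with $lp>0$ lies between $(\sqrt5-1)/2$ and $\sqrt3-1<0.733$.*

PROOF. Inequality (8) holds for any rational fractional solution. Apply it to one of value $lp$, and let $\lambda\to\alpha_r$ and $\delta\to0$. This gives $opt\ge\alpha_r\,lp$, and the lower bound follows.

For the upper bound, take a complete graph on $k\ge2$ vertices $u_1,\dots,u_k$. Add two vertices $a$ and $a'$, each adjacent to all the $u_i$. The edges at $a$ or $a'$ have first stage weight $1$, and the others have first stage weight $0$. There is one scenario for each edge $[u_i,u_j]$, and the scenarios are equally likely. In that scenario the edge $[u_i,u_j]$ has weight $\omega k$, for a constant $\omega>0$, and all other edges have weight $0$.

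Let $x$ be $1/2$ on the edges at $a$ or $a'$, and $0$ elsewhere. In the scenario of $[u_i,u_j]$, let $y^s$ be the incidence vector of that edge. Consider the spanning tree that contains $[u_i,u_j]$, joins $u_i$ to $a$, and joins every other $u_l$ to $a'$. The vector $x+y^s$ is the average of this tree and the tree obtained by exchanging $a$ and $a'$. Hence $lp\ge k(1+\omega)$.

Now let $S$ be a forest in which exactly $h=tk$ of the vertices $u_i$ are adjacent to $a$ or $a'$. Then $w_0(S)\le h+1$. These $h$ vertices lie in at most two components, so at least $h^2/4-h/2$ pairs of them are connected in $S$. The corresponding scenarios bring no profit. Therefore
$$val(S)\le h+1+\omega k\left(1-\frac{h^2/4-h/2}{\binom k2}\right)\le k\Big(t+\omega\Big(1-\frac{t^2}2\Big)\Big)+1+2\omega .$$
The coefficient of $k$ is at most $\omega+1/(2\omega)$. Letting $k\to\infty$, we see that the infimum is at most
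$$\frac{\omega+1/(2\omega)}{1+\omega}.$$
This tends to $\sqrt3-1$ as the rational number $\omega$ tends to $1/(\sqrt3-1)$. □

## 6 Concluding remarks

For spanning trees, and for all matroids given by a rational matrix, the two-stage problem with nonnegative weights admits a randomized $(\sqrt5-1)/2$-approximation, however many scenarios are listed. For these problems this answers the question of [6] about improving the ratio $r/(2r-1)$, by a margin that does not vanish as $r$ grows.

Three questions are left open. First, the worst-case ratio between the optimum and the linear relaxation lies between $0.618$ and $0.733$, and we do not know its value. Proposition 8 shows that a better scenario-by-scenario rounding has to use positive correlations between edges. Second, we do not know how to derandomize `2StageDet`. Third, it would be interesting to reach the same ratio for matroids that have no real representation, where the distributions of Section 3 are not available.
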